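\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{definition}[1][Definition.]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}

\def\B{\mathcal{B}}
\def\C{\mathcal{C}}
\def\U{\mathcal{U}}
\def\F{\mathbb{F}}
\def\p{\mathbf{p}}
\def\od{\stackrel{\mathrm{def}}{=}}
\def\supp{\operatorname{supp}}

\begin{document}

\title{One neuron at a time: a short proof of the\\ canonical form theorem for neural ideals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A neural code records which combinations of neurons respond to the stimuli in a stimulus space. Curto, Itskov, Veliz-Cuba and Youngs proved that, for any receptive fields realizing the code in a nonempty stimulus space, the canonical form of the neural ideal lists exactly the minimal containments of an intersection of receptive fields in a union of others. We give a short, self-contained proof of this theorem. Membership in an ideal and emptiness of a region obey the same rule when one more neuron is taken into account, so a single induction matches the two directly. The vanishing ideal of the code and the expansion into characteristic functions are not needed. The same rule leads to short proofs of their two other theorems, on the relations of the neural ring and on the primary decomposition of the neural ideal of a nonempty code.
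\end{abstract}

\tableofcontents

\section{Introduction}

Many neurons fire only when the stimulus lies in a particular region, called the receptive field of the neuron. The firing patterns of a population therefore carry information about how these regions are arranged. If one neuron never fires without another, for instance, then its receptive field lies inside that of the other. Curto, Itskov, Veliz-Cuba and Youngs \cite{CIVY} organized such deductions by attaching to a neural code $\C$ a polynomial ideal $J_\C$, together with a distinguished generating set, the {\em canonical form}. Their main result \cite[Theorem 4.3]{CIVY} identifies these generators with the minimal relationships among the receptive fields.

The original proof passes through three auxiliary ideals and several reductions of generating sets. Later work has shortened parts of it, notably that of Jeffs, Omar and Youngs \cite{JOY} and of Ribas Ripoll \cite{Ribas}. These arguments treat the algebra and the geometry separately: a polynomial is first converted into a family of binary words, and this family must then be converted into a statement about sets.
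\medskip

\noindent{\bf Question:} \textit{Can the neural ideal be compared with the receptive fields directly?}
\medskip

\noindent We show that it can. A polynomial $h$ lies in an ideal exactly when $x_ih$ and $(1-x_i)h$ both do. A region is empty exactly when its parts inside and outside the $i$-th receptive field both are. Applying these two rules side by side reduces the comparison to a single binary word, where it follows from the definitions.

Section~\ref{sec:background} gives the definitions and reviews the earlier proofs. Section~\ref{sec:main} contains the canonical form theorem and its entire proof, which uses no outside result other than unique factorization of polynomials. In Section~\ref{sec:further} we state the two other theorems of \cite{CIVY}, and in the Appendix we derive them from the same rule. They play no part in the main proof.

\section{Background \& Motivation}\label{sec:background}

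\subsection{Preliminaries}

We follow the terminology of \cite{CIVY}. A {\em neural code} on the neurons $[n] \od \{1,\ldots,n\}$ is a subset $\C \subseteq \{0,1\}^n$, and the support of a word $v$ is $\supp(v) \od \{i \mid v_i = 1\}$. Let $X$ be a set, the {\em stimulus space}, and let $\U = \{U_1,\ldots,U_n\}$ be a collection of subsets of $X$, the {\em receptive fields}. In \cite{CIVY} these are open sets, but we will not need a topology.

To disjoint sets $\sigma,\tau \subseteq [n]$ we attach a polynomial and a region:
$$f_{\sigma,\tau} \od \prod_{i \in \sigma} x_i \prod_{j \in \tau}(1-x_j) \in \F_2[x_1,\ldots,x_n],
\qquad
A_{\sigma,\tau} \od U_\sigma \setminus \bigcup_{j \in \tau} U_j.$$
Here $U_\sigma \od \bigcap_{i \in \sigma} U_i$, with $U_\emptyset = X$. Empty unions are empty and empty products are $1$. The polynomials $f_{\sigma,\tau}$ are called {\em pseudo-monomials}. When $\sigma = \supp(v)$ and $\tau = [n] \setminus \sigma$, we write $\rho_v$ for $f_{\sigma,\tau}$ and $A_v$ for $A_{\sigma,\tau}$. The {\em characteristic function} $\rho_v$ takes the value $1$ at $v$ and $0$ at every other word.

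\begin{definition}
The {\em receptive field code} of $\U$ and the {\em neural ideal} of a code $\C$ are
$$\C(\U) \od \{v \in \{0,1\}^n \mid A_v \neq \emptyset\}
\qquad\text{and}\qquad
J_\C \od \langle \rho_v \mid v \notin \C \rangle.$$
\end{definition}

\begin{definition}
A pseudo-monomial in $J_\C$ is {\em minimal} if no pseudo-monomial of lower degree in $J_\C$ divides it. The {\em canonical form} $CF(J_\C)$ is the set of all minimal pseudo-monomials in $J_\C$.
\end{definition}

\subsection{Earlier proofs}\label{sec:earlier}

Let $\C = \C(\U)$, and let $I_\C$ be the ideal of all polynomials vanishing on $\C$. The proof in \cite{CIVY} introduces two more ideals, $I_\U$ and $J_\U$, and identifies them with $I_\C$ and $J_\C$ (Theorem 4.1 and Lemmas 6.4 and 6.5 there). It then characterizes the pseudo-monomials in $I_\C$ (Lemma 4.2), sorts the generators of $J_\U$ into three types (Lemma 6.6), reduces each type, and checks minimality.

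The shortest earlier route that we know is obtained by combining \cite{CIVY} with \cite{Ribas}. Before turning to minimality, it establishes three equivalences:
$$f_{\sigma,\tau} \in J_\C
\;\Leftrightarrow\; f_{\sigma,\tau} \in I_\C
\;\Leftrightarrow\; \text{no } c \in \C \text{ has } \sigma \subseteq \supp(c) \subseteq [n] \setminus \tau
\;\Leftrightarrow\; A_{\sigma,\tau} = \emptyset.$$
The first rests on writing $f_{\sigma,\tau}$ as a sum of $2^{n-|\sigma \cup \tau|}$ characteristic functions and checking that each is a generator \cite[Lemma 3.2]{Ribas}. The second is \cite[Lemma 4.2]{Ribas}. The two directions of the third occur in the proofs of \cite[Theorem 4.1 and Lemma 4.2]{CIVY}.

Lemma~\ref{lemma:key} below joins the two ends of this chain without either middle term, and proves both directions at once. Its statement is known, as is the identity $h = x_ih + (1-x_i)h$ behind it. That identity goes back to Boole \cite{Boole}, and it is used inductively in \cite[Lemma 6.5]{CIVY} and \cite[Lemma 6.1]{JOY} to expand a polynomial. Our change is to carry the region along in the induction, so that the work formerly spent on the expansion alone proves the whole chain. This removes most of the original proof. The saving over the combined route, which is already short, is more modest.

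The passage from Lemma~\ref{lemma:key} to minimal elements is standard: see \cite[Lemma 3.7]{Garcia} for the divisors of a pseudo-monomial, \cite[Proposition 4.4]{Ribas} for the test of minimality, and \cite[Theorem 2.3]{GJS} for a statement treating the three types together. In the language of Boolean functions, the minimal pseudo-monomials are the prime implicants \cite{Quine} of the complement of the code.

\section{How to match the neural ideal with the receptive fields}\label{sec:main}

\subsection{Splitting along a neuron}

\begin{lemma}\label{lemma:key}
Let $\C = \C(\U)$. For all disjoint $\sigma,\tau \subseteq [n]$,
$$f_{\sigma,\tau} \in J_\C \;\Leftrightarrow\; A_{\sigma,\tau} = \emptyset.$$
\end{lemma}

\begin{proof}
Write $f = f_{\sigma,\tau}$ and $A = A_{\sigma,\tau}$, and induct on the number of neurons outside $\sigma \cup \tau$.

If there are none, then $f = \rho_v$ and $A = A_v$ for a word $v$, and both sides say that $v \notin \C$. On the right this is the definition of $\C(\U)$. On the left, $\rho_v$ is a generator of $J_\C$ if $v \notin \C$, while if $v \in \C$ then every generator vanishes at $v$ and $\rho_v$ does not.

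Otherwise, choose $i \notin \sigma \cup \tau$. Since $f = x_if + (1-x_i)f$,
$$f \in J_\C
\;\Leftrightarrow\; x_if,\ (1-x_i)f \in J_\C
\;\Leftrightarrow\; A \cap U_i = A \setminus U_i = \emptyset
\;\Leftrightarrow\; A = \emptyset,$$
where the middle step is the inductive hypothesis for $(\sigma \cup \{i\},\tau)$ and $(\sigma,\tau \cup \{i\})$.
\end{proof}

\subsection{The canonical form}

The condition $A_{\sigma,\tau} = \emptyset$ is the receptive field relationship
\begin{equation}\label{eq:RF}
U_\sigma \subseteq \bigcup_{j \in \tau} U_j.
\end{equation}
We say that $\sigma$ and $\tau$ are {\em each minimal} with respect to \eqref{eq:RF} if it holds, but fails whenever one of the two sets is replaced by a proper subset.

\begin{theorem}[{\cite[Theorem 4.3]{CIVY}}]\label{thm:main}
Let $\U = \{U_1,\ldots,U_n\}$ be any collection of subsets of a nonempty stimulus space $X$, and let $\C = \C(\U)$. Then $CF(J_\C)$ generates $J_\C$, and it is the disjoint union of the following three sets.
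\begin{itemize}
\item Type 1: the $f_{\sigma,\emptyset}$ with $\sigma$ minimal with respect to $U_\sigma = \emptyset$.
\item Type 2: the $f_{\sigma,\tau}$ with $\sigma,\tau$ nonempty and disjoint, $U_\sigma \neq \emptyset$, $\bigcup_{j \in \tau} U_j \neq X$, and $\sigma,\tau$ each minimal with respect to $U_\sigma \subseteq \bigcup_{j \in \tau} U_j$.
\item Type 3: the $f_{\emptyset,\tau}$ with $\tau$ minimal with respect to $X \subseteq \bigcup_{j \in \tau} U_j$.
\end{itemize}
\end{theorem}

\begin{proof}
By unique factorization, $f_{\sigma,\tau}$ determines $(\sigma,\tau)$, and its divisors are the $f_{\sigma',\tau'}$ with $\sigma' \subseteq \sigma$ and $\tau' \subseteq \tau$. If a proper divisor lies in $J_\C$, then so does one with $\sigma' = \sigma$ or $\tau' = \tau$, since $J_\C$ is closed under taking multiples. Lemma~\ref{lemma:key} therefore gives
$$f_{\sigma,\tau} \in CF(J_\C) \;\Leftrightarrow\; \sigma \text{ and } \tau \text{ are each minimal with respect to \eqref{eq:RF}}.$$
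Here $\sigma$ and $\tau$ cannot both be empty, as $X \neq \emptyset$. The case $\tau = \emptyset$ is Type 1, and the case $\sigma = \emptyset$ is Type 3. The remaining case is Type 2: the conditions $U_\sigma \neq \emptyset$ and $\bigcup_{j \in \tau} U_j \neq X$ say that \eqref{eq:RF} fails for $(\sigma,\emptyset)$ and $(\emptyset,\tau)$, so they follow from minimality.

Finally, each generator $\rho_v$ of $J_\C$ is a multiple of an element of $CF(J_\C)$, namely a divisor of least degree among those in $J_\C$. Hence $CF(J_\C)$ generates $J_\C$.
\end{proof}

\subsection{An example}

Consider the nested receptive fields $\emptyset \neq U_1 \subsetneq U_2 \subsetneq U_3 \subsetneq X$ from \cite{CIVY}, whose code is $\C = \{000,001,011,111\}$. Splitting along neuron $2$ turns the polynomial $x_1(1-x_3)$ into $\rho_{110}$ and $\rho_{100}$, and turns the region $U_1 \setminus U_3$ into $A_{110}$ and $A_{100}$. The absence of these two words from $\C$ thus expresses both $x_1(1-x_3) \in J_\C$ and $U_1 \subseteq U_3$.

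For this arrangement, a disjoint pair satisfies \eqref{eq:RF} exactly when both sets are nonempty and $\min \sigma < \max \tau$. The minimal pairs are $(\{i\},\{j\})$ with $i<j$, and Theorem~\ref{thm:main} gives
$$CF(J_\C) = \{x_1(1-x_2),\; x_1(1-x_3),\; x_2(1-x_3)\}.$$

\section{The neural ring \& primary decomposition}\label{sec:further}

Splitting applies to any polynomial $h$ and any ideal $J \subseteq \F_2[x_1,\ldots,x_n]$. If we split along all $n$ neurons in turn, we find that
\begin{equation}\label{eq:split}
h \in J \;\Leftrightarrow\; h\rho_v \in J \text{ for all } v \in \{0,1\}^n.
\end{equation}
Membership can thus be tested one word at a time. This simplifies the two other theorems of \cite{CIVY}.

\subsection{Relations for the neural ring}

The {\em neural ring} of $\C$ is $\F_2[x_1,\ldots,x_n]/I_\C$. Let $\B \od \langle x_i(1-x_i) \mid i \in [n] \rangle$, and let $I_\U$ be generated by the products $\prod_{i \in \sigma} x_i \prod_{j \in \tau}(1-x_j)$ for all pairs $\sigma,\tau \subseteq [n]$, disjoint or not, that satisfy \eqref{eq:RF}.

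\begin{theorem}[{\cite[Lemma 3.2 and Theorem 4.1]{CIVY}}]\label{thm:ring}
If $\C = \C(\U)$, then $I_\U = J_\C + \B = I_\C$.
\end{theorem}

\noindent We prove this in Section~\ref{sec:proof-ring}, without the Nullstellensatz for finite fields used in \cite{CIVY}.

\subsection{Primary decomposition of the neural ideal}

For $a \in \{0,1,*\}^n$, define an {\em interval} and an ideal by
$$V_a \od \{v \in \{0,1\}^n \mid v_i = a_i \text{ whenever } a_i \neq *\},
\qquad
\p_a \od \langle x_i - a_i \mid a_i \neq * \rangle.$$
Each $\p_a$ is prime, because the quotient by it is a polynomial ring over $\F_2$. Moreover $V_a \subseteq V_b$ if and only if $\p_b \subseteq \p_a$: compare generators for one direction and zero sets for the other. We call a primary decomposition {\em irredundant} if its components have distinct radicals and none can be omitted.

\begin{theorem}[{\cite[Theorem 5.4 and Corollary 5.5]{CIVY}}]\label{thm:primary}
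Let $\C$ be a nonempty code, and let $V_{a^1},\ldots,V_{a^\ell}$ be the maximal intervals contained in $\C$. Then the ideals $\p_{a^k}$ are the minimal primes over $J_\C$, and
$$J_\C = \p_{a^1} \cap \cdots \cap \p_{a^\ell}$$
is its unique irredundant primary decomposition.
\end{theorem}

\noindent In \cite{CIVY} this is deduced from the correctness and termination of a recursive algorithm. Our proof, in Section~\ref{sec:proof-primary}, moves the origin to each word $v$ in turn. There it uses the term-by-term argument familiar from square-free monomial ideals \cite[Chapter 1]{MS}, and \eqref{eq:split} assembles the results.

\section{Appendix: Proofs}

\subsection{Proof of Theorem~\ref{thm:ring}}\label{sec:proof-ring}

\begin{proof}
By Lemma~\ref{lemma:key}, the generators of $I_\U$ with $\sigma \cap \tau = \emptyset$ are the pseudo-monomials in $J_\C$, and these generate $J_\C$. The other generators lie in $\B$ and include every $x_i(1-x_i)$. Hence $I_\U = J_\C + \B$. The generators of $J_\C$ and $\B$ vanish on $\C$, so this ideal is contained in $I_\C$.

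Conversely, let $h \in I_\C$ and fix a word $v$. Since $(x_i - v_i)\rho_v \in \B$ for every $i$, we have $h\rho_v \equiv h(v)\rho_v$ modulo $\B$. The polynomial $h(v)\rho_v$ is zero if $v \in \C$, and lies in $J_\C$ if $v \notin \C$. Thus $h\rho_v \in J_\C + \B$ for all $v$, and $h \in J_\C + \B$ by \eqref{eq:split}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:primary}}\label{sec:proof-primary}

\begin{proof}
Over $\F_2$, the $i$-th factor of $\rho_w$ is $x_i - b$, where $b$ is the bit different from $w_i$. If $V_a \subseteq \C$ and $w \notin \C$, then $w_i \neq a_i$ for some $i$ with $a_i \neq *$, so $x_i - a_i$ divides $\rho_w$. This shows that $J_\C \subseteq \bigcap_k \p_{a^k}$.

Now let $h \in \bigcap_k \p_{a^k}$. Every interval in $\C$ lies in a maximal one, so $h \in \p_a$ whenever $V_a \subseteq \C$. Fix a word $v$, and write $h$ as a sum of distinct monomials in the variables $y_i \od x_i - v_i$. Let $m$ be one of these monomials, and put
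$$a_i = * \;\text{ if } y_i \text{ divides } m, \qquad a_i = v_i \;\text{ otherwise}.$$
Then $\p_a$ is generated by the $y_i$ that do not divide $m$. The term $m$ survives when these variables are set to zero in $h$, so $h \notin \p_a$. Consequently $V_a$ contains a word $w \notin \C$. Where $w_i = v_i$, the $i$-th factor of $\rho_w$ is that of $\rho_v$. Where $w_i \neq v_i$, it is $y_i$, which divides $m$ because $a_i = *$. Hence $\rho_w$ divides $m\rho_v$, and $m\rho_v \in J_\C$. Summing over $m$ gives $h\rho_v \in J_\C$. As $v$ was arbitrary, $h \in J_\C$ by \eqref{eq:split}.

We have now written $J_\C$ as an intersection of pairwise incomparable primes. A prime containing a finite intersection of ideals contains one of them, so the $\p_{a^k}$ are exactly the minimal primes over $J_\C$, and none can be omitted. For uniqueness we use the standard fact that an ideal determines the set of radicals in an irredundant primary decomposition, as well as the components whose radicals are minimal in that set \cite[Theorem 4.5 and Corollary 4.11]{AM}. Here all of the radicals are minimal.
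\end{proof}

\end{document}
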